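# An Optimal Adaptive Algorithm for Minimizing Convex Integrals, with an Application to Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine, up to constant factors, how many evaluations of the integrand are needed to minimize an integral over $[0,1]^k$ to accuracy $\varepsilon$. The decision variable lies in the unit ball of a Hilbert space of arbitrary dimension. The integrand is convex in this variable, and its gradient is Lipschitz in it and has Hölder smoothness $r$ in the variable of integration. With $\gamma=k/r$, the deterministic count is $\varepsilon^{-(1+\gamma)/2}$ for $\gamma<1$, $\varepsilon^{-1}\sqrt{\log(1/\varepsilon)}$ for $\gamma=1$, and $\varepsilon^{-\gamma}$ for $\gamma>1$. In the last case, minimizing the integral costs no more, in order, than computing it once. We also find the randomized count. Finally, we treat known linear systems with controls in an $L_2$ ball and a convex running state cost whose gradient is Lipschitz in state and time. Their deterministic count is of exact order $\varepsilon^{-1}\sqrt{\log(1/\varepsilon)}$.

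## 1. Introduction.

Klessig and Polak [9] observed that descent methods for optimal control spend most of their time on numerical integration, and proposed to refine the integration as the descent proceeds. They proved that accumulation points are stationary, and measured savings by factors of two to ten. How much can be saved by the best possible combination of integration and descent? We answer this question for the problem

$$1.1\qquad \min_u\ \Phi(u)=F(u)+\psi(u),\qquad F(u)=\int_{[0,1]^k}f(u,t)\,dt .$$

Here $u$ ranges over a real Hilbert space $U$, and $\psi$ is a known, proper, closed convex function whose domain lies in the unit ball. The variable $t$ may be time, or an uncertain parameter of a plant. We write $\Delta(u)=\Phi(u)-\min\Phi$.

For $r>0$, let $C^r$ consist of the functions whose derivatives up to order $r_0=\lceil r\rceil-1$ are bounded, those of order $r_0$ being Hölder with exponent $r-r_0$. Thus $C^1$ means Lipschitz.

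**1.2 Assumption:** For each $t$, $f(\cdot,t)$ is convex on $U$ and has a 1-Lipschitz gradient $\nabla f(\cdot,t)$. The functions $f(0,\cdot)$ and $\nabla f(u,\cdot)$, for $\|u\|\le1$, have $C^r$ norm at most 1. □

A *call* returns $f(u,t)$ and $\nabla f(u,t)$ at a chosen pair $(u,t)$. Let $Q_{\rm det}(\varepsilon)$ be the least number of calls with which, for every $U$ and $\psi$, some deterministic method achieves $\Delta\le\varepsilon$ for all such $f$. Define $Q_{\rm ran}(\varepsilon)$ likewise, for randomized methods and $\mathbb E\Delta\le\varepsilon$. Only calls are counted. Put $\gamma=k/r$. The constants $c,C$, and those implied by $\asymp$, depend only on $k$ and $r$.

Computing one value $F(u)$ to accuracy $\varepsilon$ takes $N\asymp\varepsilon^{-\gamma}$ calls, or $\asymp\varepsilon^{-2\gamma/(2+\gamma)}$ with randomization [3]. Minimizing $\Phi$ from exact gradients takes $K\asymp\varepsilon^{-1/2}$ iterations [15], [16]. Combining the two gives the bound $NK$. Starting on coarser meshes changes this bound only by a constant, since the last mesh dominates. The true count is much smaller.

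**1.3 Theorem:** Under (1.2), as $\varepsilon\to0$,

$$Q_{\rm det}(\varepsilon)\asymp\begin{cases}\varepsilon^{-(1+\gamma)/2},&\gamma<1,\\ \varepsilon^{-1}\sqrt{\log(1/\varepsilon)},&\gamma=1,\\ \varepsilon^{-\gamma},&\gamma>1,\end{cases}\qquad\quad Q_{\rm ran}(\varepsilon)\asymp\begin{cases}\varepsilon^{-(2+2\gamma)/(4+\gamma)},&\gamma<2,\\ \varepsilon^{-2\gamma/(2+\gamma)},&\gamma\ge2.\end{cases}$$

Refinement schedules for a given descent method were optimized in [8]. Paing and Jacot [17] showed that, if a gradient of accuracy $\delta$ costs $\delta^{-\gamma}$ with $\gamma>2$, a randomized multilevel method minimizes at the price of one accurate gradient. For $\gamma<2$, no method that relies only on approximate values and gradients of $F$ and their error bounds can match (1.3); see (B.4).

The closest results concern sums of $N$ smooth convex functions. Randomized methods minimize these in about $N+K\sqrt N$ calls [1], [10], [11], and methods of this type have been applied to quadrature sums [13]. Woodworth and Srebro [18] proved that deterministic methods need order $NK$ calls. Theorem (1.3) shows that this barrier disappears for integrals: for $\gamma\ne1$, the deterministic count is exactly of order $N+K\sqrt N$. As a by-product, we determine the deterministic subgradient complexity of nonsmooth convex sums.

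Our method calls one node at a time, and each node keeps its own averaged iterate, as in [11]. The step is of the accelerated form in [2]. The new element is a lossless linear feedback that makes the nodes agree. It is related in spirit to repetitive control [6], and its cost is governed by partial sums along the order of the nodes, a quantity also used in [12].

We proceed from the general to the specific. Section 2 treats a fixed sum, Section 3 adds mesh refinement, Section 4 treats (1.1), and Section 5 treats optimal control. The deterministic lower bound is in Appendix A, and the randomized bounds are in Appendix B.

## 2. An Abstract Sweep.

Let $\omega_1,\dots,\omega_n$ be positive weights with sum $n$, and consider

$$2.1\qquad \Phi_n(u)=\frac1n\sum_{i=1}^n\omega_if_i(u)+\psi(u).$$

**2.2 Assumption:** Each $f_i$ is convex, $\nabla f_i(u)$ denotes a subgradient, and for $u,u'\in\operatorname{dom}\psi$,

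$$\omega_i\big[f_i(u')-f_i(u)-\langle\nabla f_i(u),u'-u\rangle\big]\le \tfrac L2\|u'-u\|^2+G\|u'-u\|.\qquad\square$$

We describe the dependence of the gradients on $i$ by means of *features*. These are square summable real sequences $\varphi_i=(\varphi_i^\nu)_{\nu\ge1}$, $i=1,\dots,n$, chosen in advance.

**2.3 Definition:** For a table $e=(e_1,\dots,e_n)\in U^n$, let

$$[e]^2=\inf\Big\{\sum_{\nu\ge1}\|\theta_\nu\|^2:\ e_i=e_*+\sum_{\nu\ge1}\varphi_i^\nu\theta_\nu\ \text{ for all } i,\quad e_*,\theta_\nu\in U\Big\}.$$

With $\bar\varphi=\frac1n\sum\omega_i\varphi_i$, put

$$b_i=\sum_{j\le i}\omega_j(\varphi_j-\bar\varphi),\qquad D=\max_i\|b_i\| .$$

Let $\hat b_i$ be $b_i$ with an additional coordinate, numbered $\nu=0$, equal to $(D^2-\|b_i\|^2)^{1/2}$. Finally, put $d_i=\hat b_i-\hat b_{i-1}$ and $\Gamma_{ij}=\langle d_i,d_j\rangle$. □

Note that $b_0=b_n=0$, so $\hat b_0=\hat b_n$, and that all the $\hat b_i$ have the same norm $D$.

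**2.4 Algorithm Model:** The data are $u_0\in\operatorname{dom}\psi$, integers $p_0\ge0$ and $P\ge1$, and $\beta>0$.

*Step 0:* Set $z=u_0$ and $S_1=\dots=S_n=0$. For $p=1,\dots,P$, and within each $p$ for $i=1,\dots,n$, perform Steps 1 to 3 (a *visit*).

*Step 1:* Evaluate $\nabla f_i$ at $y=u_0+(S_i+z-u_0)/(p_0+p)$.

*Step 2:* Let $z^+$ be the minimizer over $\zeta$ of

$$\omega_i\big(\langle\nabla f_i(y),\zeta\rangle+\psi(\zeta)\big)+\Big\langle\sum_j\Gamma_{ij}S_j,\zeta\Big\rangle+\tfrac14\Gamma_{ii}\|\zeta-u_0\|^2+\tfrac\beta2\|\zeta-z\|^2 .$$

*Step 3:* Add $z^+-u_0$ to $S_i$, and set $z=z^+$.

*Step 4:* After the last visit, return $\bar u=u_0+\sum_i\omega_iS_i/(n(p_0+P))$. □

**Comment:** A visit takes one call, one proximal map of $\psi$, and $O(n)$ vector operations. □

The feedback applied in a visit is

$$\mu=\sum_j\Gamma_{ij}S_j+\tfrac12\Gamma_{ii}(z^+-u_0),$$

with the $S_j$ taken before Step 3. Its essential property is that the following bound does not grow with the number of visits.

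**2.5 Lemma:** Let $v\in U$, let $\Theta=(\theta_\nu)_{\nu\ge1}$ be square summable in $U$, and put $\rho_i=\sum_{\nu\ge1}d_i^\nu\theta_\nu$. Then

$$\sum_{\rm visits}\langle\mu+\rho_i,z^+-v\rangle\ge-\tfrac12\big(D^2\|u_0-v\|^2+\|\Theta\|^2\big).$$

**Proof:** Set $\theta_0=0$, and work in the space of square summable sequences $Y=(Y_\nu)_{\nu\ge0}$ in $U$. Write $d\otimes z=(d^\nu z)_\nu$ and $d\cdot Y=\sum d^\nu Y_\nu$, so that $\langle d\otimes z,Y\rangle=\langle z,d\cdot Y\rangle$. Just before a visit to $i$, let

$$Y=\sum_jd_j\otimes S_j-\hat b_{i-1}\otimes(v-u_0)+\Theta .$$

Let $Y^+$ be the same expression after the visit, with $\hat b_i$ in place of $\hat b_{i-1}$. Since $\hat b_n=\hat b_0$, $Y^+$ is always the $Y$ of the next visit. We have $Y^+-Y=d_i\otimes(z^+-v)$ and

$$\tfrac12\,d_i\cdot(Y+Y^+)=\mu+\rho_i-\tfrac12\big(\|\hat b_i\|^2-\|\hat b_{i-1}\|^2\big)(v-u_0)=\mu+\rho_i .$$

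Hence $\langle\mu+\rho_i,z^+-v\rangle=\frac12\|Y^+\|^2-\frac12\|Y\|^2$, and the sum telescopes. Initially $\|Y\|^2=D^2\|u_0-v\|^2+\|\Theta\|^2$, because $\hat b_0$ is supported on the coordinate $\nu=0$. □

**2.6 Theorem:** Suppose that (2.2) holds and that $\beta=L/(p_0+1)+\beta_1$, where $\beta_1\ge0$, and $\beta_1>0$ if $G>0$. Let $e_i=\nabla f_i(\bar u)$. Then, for every $v\in\operatorname{dom}\psi$,

$$(p_0+P)\big(\Phi_n(\bar u)-\Phi_n(v)\big)\le p_0\big(\Phi_n(u_0)-\Phi_n(v)\big)+\frac{(\beta+D^2)\|u_0-v\|^2+[e]^2}{2n}+\frac{PG^2}{2\beta_1}.$$

The last term is omitted when $G=0$.

**Proof:** Let $x_i^0=u_0$, and let $x_i^p=u_0+S_i/(p_0+p)$ after the $p$-th visit to $i$. In that visit, with $q=p_0+p$,

$$qx_i^p=(q-1)x_i^{p-1}+z^+,\qquad x_i^p-y=(z^+-z)/q .$$

All these points lie in $\operatorname{dom}\psi$. Apply (2.2) between $y$ and $x_i^p$, and bound the linearization at $y$ by $f_i$ at the points $x_i^{p-1}$ and $v$. This gives

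$$\omega_i\big[qf_i(x_i^p)-(q-1)f_i(x_i^{p-1})-f_i(v)\big]\le\omega_i\langle\nabla f_i(y),z^+-v\rangle+\tfrac L{2q}\|z^+-z\|^2+G\|z^+-z\| .$$

The optimality condition of Step 2 gives

$$\omega_i\big[\langle\nabla f_i(y),z^+-v\rangle+\psi(z^+)-\psi(v)\big]+\langle\mu,z^+-v\rangle\le\tfrac\beta2\big(\|z-v\|^2-\|z^+-v\|^2-\|z^+-z\|^2\big).$$

Add the two inequalities. The terms in $\|z^+-z\|$ total at most $G^2/(2\beta_1)$. Summing over the visits, we obtain

$$2.7\qquad\begin{aligned}&(p_0+P)\sum_i\omega_if_i(x_i^P)+\sum_{\rm visits}\big[\omega_i\psi(z^+)+\langle\mu,z^+-v\rangle\big]\\&\qquad\le p_0\sum_i\omega_if_i(u_0)+nP\,\Phi_n(v)+\tfrac\beta2\|u_0-v\|^2+\frac{nPG^2}{2\beta_1}.\end{aligned}$$

It remains to replace the points $x_i^P$ by their weighted mean $\bar u$. Take any representation $\Theta$ of $e$ as in (2.3). Then $\rho_i=\omega_i(e_i-\bar e)$, where $\bar e$ is the weighted mean of $e$. Since $\sum\omega_i(x_i^P-\bar u)=0$ and $\sum\rho_i=0$, convexity gives

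$$(p_0+P)\sum_i\omega_i\big[f_i(x_i^P)-f_i(\bar u)\big]\ge(p_0+P)\sum_i\langle\rho_i,x_i^P-\bar u\rangle=\sum_i\langle\rho_i,S_i\rangle=\sum_{\rm visits}\langle\rho_i,z^+-v\rangle .$$

Also $n(p_0+P)\psi(\bar u)\le np_0\psi(u_0)+\sum_{\rm visits}\omega_i\psi(z^+)$. Insert both inequalities in (2.7), apply lemma (2.5), and take the infimum over $\Theta$. □

The theorem is useful even when the $f_i$ are unrelated to one another.

**2.8 Corollary:** The mean of $n$ convex 1-Lipschitz functions can be minimized over the unit ball to accuracy $\varepsilon\le1$, deterministically, with $O(n/\varepsilon+1/\varepsilon^2)$ subgradient evaluations of individual functions.

**Proof:** Take $\omega_i=1$, $u_0=0$, $p_0=0$, $L=0$, $G=2$ and $\beta=2\sqrt{nP}$. Let $\varphi_i$ be $\sqrt2$ times the $i$-th unit vector. Then $\|b_i\|^2=2i(n-i)/n\le n/2$ and $[e]^2\le n/2$. By (2.6), the error is at most $1/(2P)+2/\sqrt{nP}$. □

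**2.9 Remark:** For small $\varepsilon$ and unrestricted dimension this is optimal. Deterministic methods need order $n/\varepsilon$ evaluations [18], and order $1/\varepsilon^2$ even when all the functions coincide [15]. The best earlier deterministic, dimension-free bound known to us that uses subgradients alone is $n/\varepsilon^2$ (see [14]). □

## 3. The Algorithm.

We now combine the sweep with successive refinement, in the manner of [9].

**3.1 Assumptions:** A point with $\Delta\le2$ is known. For each $\varepsilon\in(0,1]$ we are given a sum (2.1) with $n=n(\varepsilon)$ terms, a choice of features, and a number $W=W(\varepsilon)$, such that for all $u,u'\in\operatorname{dom}\psi$:

(i) (2.2) holds with $G=0$ and with $L>0$ independent of $\varepsilon$;

(ii) $|(\Phi_n-\Phi)(u')-(\Phi_n-\Phi)(u)|\le\varepsilon/2$;

(iii) $D^2\le W$, and the table $e_i=\nabla f_i(u')-\nabla f_i(u)$ satisfies

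$$[e]^2\le W\Big(1+\frac{\Delta(u)+\Delta(u')}{\varepsilon}\Big).\qquad\square$$

**3.2 Algorithm:**

*Step 0:* Choose $u_0$ with $\Delta(u_0)\le2$, and set $\varepsilon=1$.

*Step 1:* Form the sum belonging to $\varepsilon$. Compute $w_i=\nabla f_i(u_0)-\frac1n\sum_j\omega_j\nabla f_j(u_0)$ for all $i$.

*Step 2:* Set $p_0=\big\lceil\max\{\sqrt{L/(n\varepsilon)},\,W/(n\varepsilon)\}\big\rceil$, $P=16p_0$ and $\beta=L/(p_0+1)$.

*Step 3:* Apply (2.4) to the functions $f_i-\langle w_i,\cdot\rangle$, obtaining $\bar u$.

*Step 4:* Replace $u_0$ by $\bar u$, halve $\varepsilon$, and return to Step 1. □

**3.3 Theorem:** Under (3.1), the stage with parameter $\varepsilon$ ends with $\Delta(\bar u)\le\varepsilon$. It makes at most

$$3.4\qquad 17n+16\sqrt{nL/\varepsilon}+16W/\varepsilon$$

calls.

**Proof:** The number of calls is $n(1+16p_0)$, which gives (3.4). By induction, the stage begins with $\Delta(u_0)\le2\varepsilon$.

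Subtracting the linear terms leaves $\Phi_n$ and (2.2) unchanged. The gradients of the modified functions at $\bar u$ equal $\nabla f_i(\bar u)-\nabla f_i(u_0)$ plus a common vector, which does not affect $[\,\cdot\,]$. Apply (2.6) with $v$ a minimizer of $\Phi$, and divide by $p_0$. We have $\|u_0-v\|\le2$, and both $\beta$ and $W$ are at most $np_0\varepsilon$. Hence (ii) and (iii) give

$$17\big(\Delta(\bar u)-\tfrac\varepsilon2\big)\le\tfrac52\varepsilon+4\varepsilon+\tfrac12\big(3\varepsilon+\Delta(\bar u)\big),$$

which is $\Delta(\bar u)\le\varepsilon$. □

## 4. An Application to Integrals.

We now verify (3.1) under (1.2). Since $\|\nabla F\|\le1$ on the unit ball, a minimizer of $\psi$ has $\Delta\le2$.

Fix a $C^\infty$ function $\omega$ on $\mathbb R$ that is positive on $(0,1)$, vanishes elsewhere, and has integral 1. In each coordinate substitute $t_l=\int_0^{\tau_l}\omega$, and multiply the integrand by the Jacobian. This preserves $F$ and convexity, and changes the bounds in (1.2) only by constants. We may therefore assume that $f$ is periodic in $t$, with bounded $C^r$ norms on the torus.

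We use a rule of Haselgrove's type [7]. Let $\alpha=(2^{1/(k+1)},\dots,2^{k/(k+1)})$, and put

$$4.1\qquad t_i=i\alpha \bmod 1,\qquad f_i=f(\cdot,t_i),\qquad \omega_i=\frac{n\,\omega(i/(n+1))}{\sum_{j=1}^n\omega(j/(n+1))}.$$

The weights and their total variation are bounded by $C$. In particular, (3.1)(i) holds.

For $m\in\mathbb Z^k\setminus\{0\}$, let $|m|$ be the maximum norm, and let

$$\kappa_m=\min\big\{1,\ (n\operatorname{dist}(m\cdot\alpha,\mathbb Z))^{-1}\big\}.$$

Summation by parts and Poisson's formula give, respectively,

$$4.2\qquad\Big|\sum_{j\le i}\omega_j\exp(2\pi\mathrm i\,m\cdot t_j)\Big|\le Cn\kappa_m,\qquad\Big|\sum_{j\le n}\omega_j\exp(2\pi\mathrm i\,m\cdot t_j)\Big|\le C_sn\kappa_m^s\quad(s\ge2).$$

Consequently, for a feature $\cos2\pi m\cdot t_i$ or $\sin2\pi m\cdot t_i$, the corresponding coordinate of every $b_i$ is at most $Cn\kappa_m$ in modulus. Write $h_a=2^{ak}$ for $a=0,1,2,\dots$.

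**4.3 Lemma:** For $s\ge1$,

$$\sum_{0<|m|\le2^{a+1}}\kappa_m^{2s}\le C_s\min\big\{(h_a/n)^{2s},\ h_a/n\big\}.$$

**Proof:** Let $m\ne0$, and let $m_0$ be the integer nearest to $m\cdot\alpha$. Then $m\cdot\alpha-m_0$ is a nonzero algebraic integer in a field of degree $k+1$. Its norm has modulus at least 1, and its other $k$ conjugates are at most $C|m|$ in modulus. Thus $\operatorname{dist}(m\cdot\alpha,\mathbb Z)\ge c|m|^{-k}$.

The points $m\cdot\alpha\bmod1$ with $|m|\le2^{a+1}$ are therefore $c/h_a$-separated. So the sum is at most $2\sum_{l\ge1}\min\{1,h_a/(cnl)\}^{2s}$, which gives both bounds. □

For a periodic function $e$, we write $[e]$ for the seminorm of the table $(e(t_i))$.

**4.4 Lemma:** On the periodic Sobolev space $H^k$, rule (4.1) has error at most $C\|e\|_{H^k}/n$. Moreover, there are features for which

$$D^2\le C\sqrt{\log2n},\qquad[e]^2\le C\sqrt{\log2n}\,\|e\|_{H^k}^2$$

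for all $U$-valued $e\in H^k$.

**Proof:** By (4.2), the Schwarz inequality and (4.3), the squared error is at most

$$C\|e\|_{H^k}^2\sum_ah_a^{-2}\min\{(h_a/n)^4,h_a/n\}\le C\|e\|_{H^k}^2/n^2 .$$

Take as features the cosines and sines of all frequencies $m\ne0$, multiplied by $\lambda|m|^{-k}$. Parseval's identity gives $[e]^2\le C\lambda^{-2}\|e\|_{H^k}^2$. As in Davenport's estimate of discrepancy [4],

$$D^2\le C\lambda^2n^2\sum_{m\ne0}|m|^{-2k}\kappa_m^2\le C\lambda^2\sum_a\min\{1,n/h_a\}\le C\lambda^2\log2n .$$

Choose $\lambda^{-4}=\log2n$. □

**4.5 Lemma:** On periodic $C^r$ functions, rule (4.1) has error at most $Cn^{-1/\gamma}\|e\|_{C^r}$. Given $\varepsilon$, put

$$\delta_a=\min\{\sqrt\varepsilon,\ h_a^{-1/\gamma}\},\qquad W_0=n^{1-1/\gamma}+\sum_{h_a\le n}h_a\delta_a .$$

Then there are features for which $D^2\le CW_0$ and $[e]^2\le CW_0\big(\|e\|_{C^r}^2+\|e\|_{L_2}^2/\varepsilon\big)$.

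**Proof:** Let $\chi$ be a smooth even function with values in $[0,1]$, equal to 1 on $[-1,1]^k$ and supported in $[-2,2]^k$. Let $V_a$ be the Fourier multiplier $\chi(m/2^a)$. Its kernel on $\mathbb R^k$ has integral 1 and vanishing higher moments, so Taylor's formula gives $\|e-V_ae\|_\infty\le Ch_a^{-1/\gamma}\|e\|_{C^r}$.

Put $e^0=V_0e-\int e$ and $e^a=(V_a-V_{a-1})e$ for $a\ge1$. Then

$$e=\int e+\sum_{h_a\le n}e^a+\tilde e,$$

where $e^a$ has only frequencies $0<|m|\le2^{a+1}$, and

$$\|e^a\|_{L_2}\le\min\{\|e\|_{L_2},\ Ch_a^{-1/\gamma}\|e\|_{C^r}\},\qquad\|\tilde e\|_\infty\le Cn^{-1/\gamma}\|e\|_{C^r}.$$

By (4.2) and (4.3), the error of the rule on $e^a$ is at most $C(h_a/n)^s\|e^a\|_{L_2}$. Summing, with $s>\max\{2,1/\gamma\}$, proves the first claim.

Let $\Lambda=\|e\|_{C^r}^2+\|e\|_{L_2}^2/\varepsilon$, so that $\|e^a\|_{L_2}^2\le C\delta_a^2\Lambda$. For each $a$ with $h_a\le n$, take as features the cosines and sines with $0<|m|\le2^{a+1}$, multiplied by $(\delta_a/h_a)^{1/2}$. By (4.3), they contribute at most $Ch_a\delta_a$ to $D^2$. They represent $e^a$ with coefficients whose squared norms total at most $Ch_a\delta_a\Lambda$.

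Finally, let $\delta=n^{-1/\gamma}$. For each node $\nu$, take the feature equal to $(\delta/\omega_\nu)^{1/2}$ at that node and to zero elsewhere. Its coordinate in $b_i$ is at most $(\delta\omega_\nu)^{1/2}$ in modulus, so these features contribute at most $n\delta$ to $D^2$. They represent $\tilde e$ at the cost $\sum\omega_\nu\|\tilde e(t_\nu)\|^2/\delta\le Cn\delta\Lambda$. □

**4.6 Theorem:** Under (1.2), algorithm (3.2) with rule (4.1) attains the bounds on $Q_{\rm det}$ in (1.3).

**Proof:** For $u,u'$ in the unit ball, $f(u',\cdot)-f(u,\cdot)$ has bounded $C^r$ norm. Hence (3.1)(ii) holds with $n=\lceil C\varepsilon^{-\gamma}\rceil$.

Recall that a convex function $g$ with $L$-Lipschitz gradient satisfies

$$4.7\qquad\|\nabla g(u)-\nabla g(v)\|^2\le2L\big[g(u)-g(v)-\langle\nabla g(v),u-v\rangle\big].$$

Let $v$ minimize $\Phi$. Then $-\nabla F(v)\in\partial\psi(v)$, so

$$4.8\qquad F(u)-F(v)-\langle\nabla F(v),u-v\rangle\le\Delta(u).$$

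Integrating (4.7) over $t$, we find that $e=\nabla f(u',\cdot)-\nabla f(u,\cdot)$ satisfies $\|e\|_{L_2}^2\le C(\Delta(u)+\Delta(u'))$. Also $\|e\|_{C^r}\le C$. By (4.5), condition (3.1)(iii) holds with $W=CW_0$.

If $\gamma<1$, the terms $h_a\delta_a$ decrease geometrically on both sides of $h_a\asymp\varepsilon^{-\gamma/2}$. Thus $W\le C\varepsilon^{(1-\gamma)/2}$, and (3.4) is at most $C\varepsilon^{-(1+\gamma)/2}$.

If $\gamma>1$, then $W\le Cn^{1-1/\gamma}\le Cn\varepsilon$, and (3.4) is at most $C\varepsilon^{-\gamma}$.

If $\gamma=1$, then $r=k$ and $C^r\subset H^k$. We use instead the features of (4.4), with $W=C\sqrt{\log2n}$.

In each case, the sum over the stages is at most a constant times the bound for the last stage. □

## 5. An Application to Optimal Control.

Consider the problem

$$5.1\qquad\min\ \int_0^1\ell(x(t,u),t)\,dt+\psi(u),\qquad\frac{dx}{dt}=A(t)x+B(t)u(t),\quad x(0)=x_0,$$

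with $U=L_2([0,1];\mathbb R^m)$ and $x(t)\in\mathbb R^d$. The function $\psi$ is as in Section 1. It may contain a control cost, a terminal cost and convex constraints.

**5.2 Assumption:** The measurable matrices $A(t),B(t)$ and the vector $x_0$ are known and have norm at most 1. The function $\ell$ is convex in $x$. Its gradient $\nabla_x\ell$ is 1-Lipschitz in $(x,t)$, $\|\nabla_x\ell(0,0)\|\le1$, and $\ell(0,\cdot)$ is 1-Lipschitz. □

A call now returns $\ell$ and $\nabla_x\ell$ at one point. One evaluation of the cost to accuracy $\varepsilon$ takes order $1/\varepsilon$ calls. On a fixed mesh, the standard bounds are $\varepsilon^{-2}$ calls for the gradient method and $\varepsilon^{-3/2}$ for its accelerated form.

The gradient of the integrand with respect to $u$ is in general only Hölder of order $1/2$ in $t$, so (1.3) would give only $\varepsilon^{-2}$. The form of (3.1)(iii) allows us to do better.

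**5.3 Theorem:** Under (5.2), the number of calls needed by deterministic methods to solve (5.1) to accuracy $\varepsilon$, uniformly in $d$ and $m$, is of exact order $\varepsilon^{-1}\sqrt{\log(1/\varepsilon)}$.

**Proof:** Write $x(t,u)=x(t,0)+E(t)u$. The inequalities of Gronwall and Schwarz give

$$\|E(t)\|\le C,\qquad\|E(t)-E(t')\|\le C|t-t'|^{1/2},\qquad\|x(\cdot,u)\|_{H^1}\le C\quad(\|u\|\le1).$$

In particular, $\nabla F$ is bounded on the unit ball. After the cost is divided by a constant, a minimizer of $\psi$ has $\Delta\le2$.

Let $x_n$ and $E_n$ be the piecewise linear interpolants of $x$ and $E$ on the mesh of width $1/n$. Then

$$\|x_n\|_{H^1}\le C,\qquad\|x_n-x\|_{L_2}\le C/n,\qquad\|E_n\|\le C,\qquad\|dE_n/dt\|\le C\sqrt n .$$

Apply the substitution of Section 4 and rule (4.1) to the integrand $\ell(x_n(t,u),t)$. This integrand is convex in $u$, with a $C$-Lipschitz gradient, so (3.1)(i) holds. The substitution maps $H^1[0,1]$ boundedly into periodic $H^1$.

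The difference of the integrands for two controls has bounded $H^1$ norm, and replacing $x$ by $x_n$ changes the integral by at most $C/n$. By (4.4), condition (3.1)(ii) holds with $n=\lceil C/\varepsilon\rceil$.

The difference of the gradients for two controls is $e(t)=E_n(t)^*q_n(t)$, where

$$q_n(t)=\nabla_x\ell(x_n(t,u'),t)-\nabla_x\ell(x_n(t,u),t),\qquad\|q_n\|_{H^1}\le C .$$

Define $q$ in the same way, with $x$ in place of $x_n$. Apply (4.7) to $\ell(\cdot,t)$, comparing each trajectory with the optimal one, and use (4.8). This gives $\|q\|_{L_2}^2\le4(\Delta(u)+\Delta(u'))$. Since $\|q_n-q\|_{L_2}\le C/n$,

$$\|e\|_{H^1}^2\le C\big(1+n\|q_n\|_{L_2}^2\big)\le C\Big(1+\frac{\Delta(u)+\Delta(u')}\varepsilon\Big).$$

By (4.4), condition (3.1)(iii) holds with $W=C\sqrt{\log2n}$. Theorem (3.3) gives the upper bound.

For the lower bound, take $A=0$, $x_0=0$, $B=I$ on $[0,\frac12]$ and $B=0$ afterwards. Let $\psi$ be the indicator of the unit ball. For $t\ge\frac12$, the vector $\sqrt2\,x(t,u)$ is constant in $t$ and ranges over the unit ball of $\mathbb R^d$.

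Let $f$ be an integrand constructed in Appendix A for $k=r=1$. It vanishes at $t=0$, and its gradient bounds hold for all $u$. Put $\ell(x,t)=cf(\sqrt2\,x,2t-1)$ for $t\ge\frac12$, and $\ell=0$ otherwise. For small $c$ this satisfies (5.2). Each call to $\ell$ is answered by one call to $f$, so (A.2) applies. □

## Appendix A: The Deterministic Lower Bound.

We hide a chain of directions, placing each link where the method has not recently looked. At a single scale this is the idea of [18]. The factor $\sqrt{\log}$ comes from running chains at many scales along the same directions.

Let $Q$ be a power of 2, and let $\xi\in\mathbb R^{3Q}$. For $n_a=2^a\le Q$, divide the indices into $K_a=3Q/n_a$ consecutive blocks of length $n_a$. Let $X_{a,j}$ be $n_a^{-1/2}$ times the sum of $\xi$ over block $j$. The *links* of level $a$ are the coordinates of

$$T_a\xi=(X_{a,j}-X_{a,j+1})_{1\le j<K_a}.$$

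**A.1 Lemma:** $\sum_a\|T_a\xi\|^2\le49\|\xi\|^2$.

**Proof:** Use the orthogonal Haar decomposition $\xi=\sum_{2^b\le Q}\xi^b$. Here $\xi^b$ is constant on the blocks of length $2^b$ and, if $2^b<Q$, has zero sum on those of length $2^{b+1}$. For $b<a$ we have $T_a\xi^b=0$. For $b\ge a$, only links across the boundaries of the blocks of length $2^b$ can be nonzero, so $\|T_a\xi^b\|\le2\cdot2^{(a-b)/2}\|\xi^b\|$. Young's convolution inequality completes the proof, since $2/(1-2^{-1/2})<7$. □

**A.2 Theorem:** Let $\psi$ be the indicator of the unit ball of $\mathbb R^{4Q+1}$. For every deterministic method making $Q$ calls, there is an $f$ satisfying (1.2) on which its error is at least

$$cQ^{-2/(1+\gamma)}\quad(\gamma<1),\qquad c\sqrt{\log Q}/Q\quad(\gamma=1),\qquad cQ^{-1/\gamma}\quad(\gamma>1).$$

**Proof:** *The integrand.* Choose levels $a$ and numbers $\delta_a$ as follows.

- If $\gamma<1$, use the single level with $n_a\le Q^{\gamma/(1+\gamma)}<2n_a$, and $\delta_a=n_a/(6Q)$.
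- If $\gamma>1$, use the single level $n_a=Q$, and $\delta_a=Q^{-1/\gamma}/6$.
- If $\gamma=1$, use all $J$ levels with $\sqrt Q\le n_a\le Q$, and $\delta_a=1/(6n_a\sqrt J)$.

In every case,

$$\text{A.3}\qquad\delta_a\le\frac1{2K_a},\qquad\sum_a\delta_a^2n_a^{2/\gamma}\le1 .$$

For each level, divide $[0,1]^k$ into an even number $N_a$ of equal cubes, with $4n_a\le N_a\le Cn_a$. Let $\sigma_{a,\nu}$ be the bump $\prod_l\omega(t_l)$, translated and dilated to cube $\nu$. Its integral is $1/N_a$.

Each link $(a,j)$ will be assigned a set $I_{a,j}$ of exactly $N_a/2$ cubes. Let $\Pi_{a,\nu}$ set to zero the coordinates $j$ for which $\nu\notin I_{a,j}$. Let

$$H_\delta(w)=\max_{\|p\|\le\delta}\big(\langle p,w\rangle-\tfrac12\|p\|^2\big).$$

This function is convex, and its gradient is the projection of $w$ on the ball of radius $\delta$. For orthonormal $v_1,\dots,v_{3Q}$ and $\xi_i=\langle v_i,u\rangle$, define

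$$f(u,t)=c_0\sum_a\sum_\nu\sigma_{a,\nu}(t)\Big[H_{\delta_a}(\Pi_{a,\nu}T_a\xi)-\frac{\delta_a}{2\sqrt{K_a}}X_{a,1}\Big].$$

This is convex in $u$, and $f(0,\cdot)=0$. At each $t$, at most one bump per level is nonzero. Hence, by (A.1), $\nabla f$ is $Cc_0$-Lipschitz in $u$.

By the adjoint form of (A.1), and since $\sum_a1/K_a\le1$, the $t$-derivatives of $\nabla f$ of order $l\le\lceil r\rceil$ are bounded, for all $u$, by

$$Cc_0\Big(\sum_a\delta_a^2n_a^{2l/k}\Big)^{1/2}.$$

For integer $r$, (A.3) now bounds the $C^r$ norm by $Cc_0$. For other $r$ there is only one level, and the same bound follows by interpolating between the orders $r_0$ and $r_0+1$. Thus (1.2) holds for small $c_0$.

*The choices.* Fix $v_1,\dots,v_Q$ at the start. When the $q$-th call $(u_q,t_q)$ is announced, choose $v_{Q+q}$ orthogonal to $u_1,\dots,u_q$ and to the earlier $v_i$. Choose the last $Q$ vectors orthogonal also to the output $\hat u$. Thus $\xi_i(u_q)=0$ for $i\ge Q+q$.

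Let $Z$ be the union of the two blocks of a link $(a,j)$. At most $2n_a$ calls have $Q+q\in Z$. Once they have been made, choose $I_{a,j}$ among the cubes whose interiors contain none of their points $t_q$.

The $q$-th call can be answered from choices already made. Indeed, there are three kinds of link:

- If $Q+q>\max Z$, the link is completely determined.
- If $Q+q\in Z$, the link is removed by $\Pi_{a,\nu}$ in the cube containing $t_q$.
- If $Q+q<\min Z$, the link has value zero at $u_q$.

In the last two cases, the corresponding coordinate of the argument of $H_{\delta_a}$ vanishes, and so does that of its gradient. The linear terms involve only $v_1,\dots,v_Q$.

*The error.* At $\hat u$ we have $X_{a,K_a}=0$. In the definition of $H_{\delta_a}$, take every coordinate of $p$ equal to $\delta_a/\sqrt{K_a}$. Since each link is present in half of the cubes,

$$\frac1{N_a}\sum_\nu H_{\delta_a}(\Pi_{a,\nu}T_a\xi)\ge\frac{\delta_a}{2\sqrt{K_a}}X_{a,1}-\frac{\delta_a^2}2 .$$

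Hence $F(\hat u)\ge-c_0\sum\delta_a^2/2$. At the unit vector $(3Q)^{-1/2}\sum v_i$, all links vanish and $X_{a,1}=K_a^{-1/2}$, so there $F=-c_0\sum\delta_a/(2K_a)$. By (A.3),

$$\Delta(\hat u)\ge c_0\sum_a\frac{\delta_a}{4K_a}=\frac{c_0}{12Q}\sum_an_a\delta_a .$$

The three choices of $\delta_a$ give the three bounds. □

Theorems (4.6) and (A.2) prove the deterministic half of (1.3).

## Appendix B: Randomized Methods.

Here known tools suffice. The upper bound combines Bakhvalov's estimator [3] with accelerated variance reduction for noisy sums, as in [1] and [10]. The lower bound uses independent copies of the function of [15], smoothed as in [5] and randomly rotated as in [18].

**B.1 Theorem:** The upper bounds on $Q_{\rm ran}$ in (1.3) hold.

**Proof:** Divide $[0,1]^k$ into $n$ equal cubes, and let $F_\nu$ be the mean of $f$ over cube $\nu$. Interpolate $\nabla f(u,\cdot)$ on this cube by a polynomial of degree $r_0$ in each variable. Let $g_\nu(u)$ be the mean of the interpolant, plus the interpolation error at a uniformly random point of the cube. This is an unbiased estimate of $\nabla F_\nu(u)$. It takes at most $C$ calls, and its error is at most $\sigma=Cn^{-1/\gamma}$.

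Suppose that $\mathbb E\Delta(u_0)\le2\varepsilon$. Choose

$$S=\Big\lceil\max\Big\{16,\ \sqrt{512/(n\varepsilon)},\ 128\sigma^2/(n\varepsilon^2)\Big\}\Big\rceil,\qquad\tau=8/S,\qquad\beta=nS\varepsilon/8 .$$

Then $\tau\le\frac12$ and $\beta\ge8\tau$. Start from $\tilde x=z=u_0$ and run $S$ epochs. In each epoch, store $w_\nu=g_\nu(\tilde x)$ for all $\nu$, with mean $\bar w$. Then repeat the following $n$ times, with $\nu$ drawn uniformly and $z$ replaced each time by $z^+$:

$$y=(1-\tau)\tilde x+\tau z,\qquad g=g_\nu(y)-w_\nu+\bar w,$$

$$z^+=\arg\min_\zeta\big\{\langle g,\zeta\rangle+\psi(\zeta)+\tfrac\beta2\|\zeta-z\|^2\big\},\qquad x=(1-\tau)\tilde x+\tau z^+ .$$

The next $\tilde x$ is the mean of these $n$ points $x$.

Let $R=F(\tilde x)-F(y)-\langle\nabla F(y),\tilde x-y\rangle$ and $\xi=\nabla F(y)-g$. Given the past, $\mathbb E\xi=0$, and (4.7) gives $\mathbb E\|\xi\|^2\le4R+8\sigma^2$. Let $v$ minimize $\Phi$. Smoothness, convexity and the optimality of $z^+$ give

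$$\begin{aligned}\Delta(x)\le{}&(1-\tau)(\Delta(\tilde x)-R)+\tfrac{\tau\beta}2\big(\|z-v\|^2-\|z^+-v\|^2\big)\\&+\tau\langle\xi,z^+-v\rangle-\tfrac{\tau(\beta-\tau)}2\|z^+-z\|^2 .\end{aligned}$$

The second line has conditional expectation at most $\tau\,\mathbb E\|\xi\|^2/\beta\le R/2+8\tau\sigma^2/\beta$. The terms in $R$ can therefore be dropped. Average within each epoch and sum over the epochs. The mean $\bar u$ of the $S$ new points $\tilde x$ then satisfies

$$\mathbb E\Delta(\bar u)\le\frac{2\varepsilon}{\tau S}+\frac{2\beta}{nS}+\frac{8\sigma^2}\beta\le\varepsilon .$$

The number of calls is at most $C(n+\sqrt{n/\varepsilon}+n^{-2/\gamma}\varepsilon^{-2})$. Take $n\asymp\varepsilon^{-3\gamma/(4+\gamma)}$ if $\gamma<2$, and $n\asymp\varepsilon^{-2\gamma/(2+\gamma)}$ otherwise. Summing over the stages $\varepsilon=1,\frac12,\frac14,\dots$ completes the proof. □

**B.2 Theorem:** The lower bounds on $Q_{\rm ran}$ in (1.3) hold.

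**Proof:** Take $n$ equal cubes with bumps $\sigma_\nu$ as before, and an integer $K\ge1$. Put

$$\theta=(nK)^{-1/2},\qquad\eta=\theta/(4K),\qquad\delta=\min\{\eta,n^{-1/\gamma}\}.$$

Let $(v_{\nu,j})$, $\nu\le n$, $j\le K$, be a uniformly random orthonormal family in $\mathbb R^d$. Define

$$M_\nu(u)=\max\Big\{-\theta,\ 2\|u\|-3,\ \max_j\big(\langle v_{\nu,j},u\rangle-j\eta\big)\Big\},$$

$$\tilde M_\nu(u)=\min_w\big\{M_\nu(w)+8\|w-u\|^2/\eta\big\}.$$

The function $\tilde M_\nu$ is convex and 2-Lipschitz, its gradient is $16/\eta$-Lipschitz, and $\max\{-\theta,M_\nu-\eta/8\}\le\tilde M_\nu\le M_\nu$. Its value and gradient at $u$ depend only on $M_\nu$ within distance $\eta/8$ of $u$. For small $c_0$, the integrand $f=c_0\delta\sum_\nu\sigma_\nu(t)\tilde M_\nu(u)$ satisfies (1.2). Let $\psi$ be the indicator of the unit ball.

Consider a method making $Q\le nK/2$ calls, and fix its random seed. In an auxiliary run, let the $j$-th call to cube $\nu$ disclose $v_{\nu,j}$ if $j\le K$, and answer each call with the undisclosed linear pieces deleted. Given the disclosed vectors, each other vector is uniform on the unit sphere of their orthogonal complement. So, for large $d$, the following event has probability at least $\frac12$: every called point of norm at most 4, and also the output $\hat u$, has inner product at most $\eta/4$ in modulus with every vector not previously disclosed.

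On this event the auxiliary run is the true run. Near a called point of norm greater than 4, the term $2\|w\|-3$ dominates. Within $\eta/8$ of any other called point, the newly disclosed piece dominates all later pieces of its cube.

At least half of the cubes end with $v_{\nu,K}$ undisclosed. For these, $\tilde M_\nu(\hat u)\ge-2K\eta=-\theta/2$. On the other hand, every $\tilde M_\nu$ takes its minimum $-\theta$ at the unit vector $-\theta\sum v_{\nu,j}$. Averaging over seeds and families, we find a family for which

$$\text{B.3}\qquad\mathbb E\Delta(\hat u)\ge c_0\delta\theta/8 .$$

Take $K=\lceil2Q/n\rceil$. For $\gamma<2$, the choice $n\asymp Q^{3\gamma/(2+2\gamma)}$ gives $\delta\theta\asymp Q^{-(4+\gamma)/(2+2\gamma)}$. For $\gamma\ge2$, the choice $n\asymp Q$ gives $\delta\theta\asymp Q^{-1/2-1/\gamma}$. □

**B.4 Remark:** Suppose that a method sees only values and gradients of $F$ on the unit ball, with arbitrary errors of a requested size $\delta'$, at the price $(\delta')^{-\gamma}$. Take $n=1$ above. Every request with $\delta'\ge2\eta=K^{-3/2}/2$ can be answered by zero. By (B.3), error below $cK^{-2}$ requires more than $K/2$ other requests. The total price is therefore at least $c\varepsilon^{-(2+3\gamma)/4}$, even with randomization. For $\gamma<2$, this exceeds $Q_{\rm det}(\varepsilon)$ by a power of $1/\varepsilon$. □

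## Conclusion.

For convex integrals, coordinating integration with descent saves a power of $1/\varepsilon$ over the usual product bound, and theorem (1.3) gives the exact amount. Our deterministic method obtains the saving by moving the iterate after every node, while the feedback of Section 2 corrects for the disagreement between nodes. For the control problem (5.1), the whole optimization then takes only a factor $\sqrt{\log(1/\varepsilon)}$ more calls than one evaluation of the cost, and no deterministic method avoids this factor.

These results count evaluations and not arithmetic, and the lower bounds use dimensions that grow as $\varepsilon\to0$. Nonlinear dynamics are not covered.

## References.

[1] Z. Allen-Zhu, Katyusha: the first direct acceleration of stochastic gradient methods, J. Mach. Learn. Res., 18 (2018).

[2] A. Auslender and M. Teboulle, Interior gradient and proximal methods for convex and conic optimization, SIAM J. Optim., 16 (2006).

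[3] N. S. Bakhvalov, On the approximate calculation of multiple integrals (1959); English translation, J. Complexity, 31 (2015).

[4] H. Davenport, Note on irregularities of distribution, Mathematika, 3 (1956).

[5] C. Guzmán and A. Nemirovski, On lower complexity bounds for large-scale smooth convex optimization, J. Complexity, 31 (2015).

[6] S. Hara, Y. Yamamoto, T. Omata and M. Nakano, Repetitive control system: a new type servo system for periodic exogenous signals, IEEE Trans. Automat. Control, 33 (1988).

[7] C. B. Haselgrove, A method for numerical integration, Math. Comp., 15 (1961).

[8] L. He and E. Polak, Effective diagonalization strategies for the solution of a class of optimal design problems, IEEE Trans. Automat. Control, 35 (1990).

[9] R. Klessig and E. Polak, An adaptive algorithm for unconstrained optimization with an application to optimal control, Univ. of California, Berkeley, Memorandum No. ERL-M297, 1971.

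[10] G. Lan, Z. Li and Y. Zhou, A unified variance-reduced accelerated gradient method for convex optimization, NeurIPS, 2019.

[11] G. Lan and Y. Zhou, An optimal randomized incremental gradient method, Math. Program., 171 (2018).

[12] Y. Lu, W. Guo and C. De Sa, GraB: finding provably better data permutations than random reshuffling, NeurIPS, 2022.

[13] M. Martin and F. Nobile, PDE-constrained optimal control problems with uncertain parameters using SAGA, SIAM/ASA J. Uncertain. Quantif., 9 (2021).

[14] A. Nedić and D. P. Bertsekas, Incremental subgradient methods for nondifferentiable optimization, SIAM J. Optim., 12 (2001).

[15] A. S. Nemirovsky and D. B. Yudin, Problem complexity and method efficiency in optimization, Wiley, 1983.

[16] Yu. Nesterov, A method of solving a convex programming problem with convergence rate $O(1/k^2)$, Soviet Math. Dokl., 27 (1983).

[17] A. Paing and A. Jacot, Convex optimization is free when accuracy is expensive, arXiv:2609.35418, 2026.

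[18] B. Woodworth and N. Srebro, Tight complexity bounds for optimizing composite objectives, NIPS, 2016.
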